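\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\supp{{\rm supp}}
\def\cS{{\cal S}}

\begin{document}

\title{\bf How strong an oracle does multi-dimensional
nonlinear optimization on independence systems need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear-optimization oracle is known to be too weak for minimizing a
nonlinear function of $d\geq2$ linear criteria over an $n$-element
independence system. We let each query also impose equations and
congruences that cut the cube into at most $Q$ fibers, and show that for
bounded weights the threshold is $Q=\Theta(n^{d-1})$. Above it, an optimal
solution can be found in polynomial time. Below it, $2^{\Omega(n)}$ queries
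are needed merely to avoid the worst one percent of the objective values.
As a consequence, the problem in dimension $d$ stays intractable even if
all bounded-weight problems in dimension $d-1$ are solved for free.
\end{abstract}

\section{Introduction}

Let $S\subseteq\{0,1\}^n$ be an {\em independence system}, that is, a
nonempty set closed under replacing ones by zeros. Let $W$ be an integer
$d\times n$ matrix, whose rows are $d$ linear criteria, and let
$f:\Z^d\rightarrow\Z$ be a function whose values can be compared.
We are concerned with the problem
\begin{equation}\label{problem}
\min\{f(Wx)\ :\ x\in S\}\ .
\end{equation}
Throughout, $d$ is fixed and the entries of $W$ are bounded by a constant,
so the {\em image} $WS:=\{Wx:x\in S\}$ has $O(n^d)$ points. A point of $S$
is an {\em $r$-best solution} if $f$ takes at most $r$ values on $WS$ that
are smaller than its own. Every point of $S$ is thus $|WS|$-best.

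Lee, Onn and Weismantel studied (\ref{problem}) when the only access to $S$
is an oracle that maximizes linear functions. For $d=1$ and positive
weights they found an $r$-best solution, with $r$ constant, in polynomial
time, and showed that an optimal one may take exponential time \cite{LOW1}.
For $d=2$ they showed that even a ${1\over17}n$-best solution may take
$2^{\sqrt n/4}$ queries, and asked whether some other natural oracle would
make the problem tractable \cite{LOW2}.

One oracle does so trivially: the one that solves their {\em fiber problem}
of finding $x\in S$ with $Wx=y$. In this note we ask how much of the fiber
problem an oracle really has to solve. Is it enough to optimize over the
fibers of a matrix with fewer rows, or over fibers taken modulo a small
number? Is dimension $d$ any harder than dimension $d-1$, once $d\geq3$?

A single parameter answers these questions. A {\em side constraint} is a
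finite system of integer linear equations and congruences. We write it as
$ax=b$, where $a_1,\dots,a_n,b$ lie in a product of cyclic groups, finite
or infinite. Its {\em width} is the number of fibers of $a$,
$$\left|\{ax\ :\ x\in\{0,1\}^n\}\right|\ .$$
An {\em oracle of width $Q$} for $S$ accepts any side constraint of width
at most $Q$ and any $c\in\Z^n$, and returns an optimal solution of
\begin{equation}\label{query}
\max\{cx\ :\ x\in S\,,\ ax=b\}
\end{equation}
or reports infeasibility. Algorithms must work whichever valid answers they
receive. Width $1$ is linear optimization, while width $O(n^d)$ covers the
fiber problem itself.

We show that the threshold is $n^{d-1}$, and that it is of the
all-or-nothing kind. With width $O(n^{d-1})$, the whole image, and so an
optimal solution, can be computed in polynomial time
(Theorem \ref{upper}). For $d=2$, one side equation with bounded
coefficients suffices. But for all $d\geq2$ and $\delta>0$ there is
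$\epsilon>0$ such that, with width $\epsilon n^{d-1}$, even a randomized
algorithm needs $2^{\epsilon n}$ queries to find a $(1-\delta)|WS|$-best
solution (Theorem \ref{lower}). The saving of a factor $n$ is special to
independence systems: for arbitrary systems, width of order $n^d$ is
necessary (Proposition \ref{general}). The two theorems together show that
each dimension is exponentially harder than the preceding one
(Corollary \ref{hierarchy}). They also determine, up to constant factors,
the modulus needed by one side congruence, which is $n^{d-1}$, and the size
of the coefficients needed by $s\leq d-1$ side equations, which is
$n^{(d-1)/s-1}$ (Corollary \ref{sizes}).

Besides \cite{LOW1,LOW2}, the closest lower bound known to us is that of
Bruggmann and Zenklusen \cite{BZ}, for submodular maximization with a
linear-optimization oracle. All three concern width $1$. We take from them
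the plan of hiding a set behind a fixed system. The exchange argument of
\cite{LOW2} does not preserve side constraints, and we replace it by one
based on the Sauer--Shelah lemma \cite{Sau,She} and on the pigeonhole proof
of Siegel's lemma, see \cite{Sch}. On the algorithmic side, merging several
criteria into one exact constraint is a standard device, see \cite{PY},
which uses width of order $n^d$. Congruence constraints have been studied
for particular systems, for instance in \cite{NSZ}, and in \cite{ESW},
where exact matching in graphs of bounded independence number is reduced to
a problem with a parity constraint.

Our lower bounds concern oracles, and say nothing about explicit systems
such as matchings. We have not optimized the constants, and $\epsilon$
decreases very fast with $\delta$. Its true dependence on $\delta$, and the
threshold for weights that grow with $n$, remain open.

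\section{Width $O(n^{d-1})$ suffices to find an optimal solution}

\begin{theorem}\label{upper}
For all fixed positive integers $d,\Delta$ there are a constant $\gamma$
and a deterministic polynomial time algorithm that solves (\ref{problem})
for every $W\in\{-\Delta,\dots,\Delta\}^{d\times n}$, every $f$, and every
independence system $S$ presented by an oracle of width $\gamma n^{d-1}$.

\vskip.2cm\noindent
More precisely, the algorithm computes $WS$ together with a preimage in $S$
of each of its points. Each of its side constraints consists of $d-1$
equations with bounded coefficients if $d\geq2$, and of one congruence with
bounded modulus if $d=1$.
\end{theorem}

To reach a point $y$ of the image, we overshoot it along a suitable lattice
line and then delete elements. Guessing a few elements and enumerating the
subvectors of an answer come from \cite{LOW1}. Subdividing into cones and
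fixing residues are familiar from parametric integer programming, see for
instance \cite{CKLPP}.

\begin{proof}
Let $V$ be the $d\times p$ matrix whose columns are all $p:=(2\Delta+1)^d$
vectors in $\{-\Delta,\dots,\Delta\}^d$. The {\em type} $\tau(x)\in\Z_+^p$
of $x\in\{0,1\}^n$ records how often each column of $V$ occurs among the
columns of $W$ indexed by $\supp(x)$. So $Wx=V\tau(x)$.

A {\em basis} is a nonsingular $d\times d$ submatrix $B$ of $V$. Let
$\beta$ be the number of bases and $D$ a positive common multiple of their
determinants. We regard $B^{-1}y$ as a vector in $\R^p$, with zeros outside
the columns of $B$, so that $VB^{-1}y=y$. The hyperplanes spanned by $d-1$
linearly independent columns of $V$ divide $\R^d$ into finitely many closed
full-dimensional rational cones, which we call {\em cells}. Each of the $d$
coordinates of $B^{-1}y$ indexed by $B$ is a linear form in $y$ that
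vanishes exactly on one of these hyperplanes. Hence, for every cell $C$,
\begin{equation}\label{sign}
B^{-1}y\geq0\ \ \mbox{for some}\ y\in{\rm int}(C)
\quad\Longrightarrow\quad B^{-1}y\geq0\ \ \mbox{for all}\ y\in C\ .
\end{equation}

Consider a cell $C$. By Gordan's lemma, the monoid $C\cap\Z^d$ has finitely
many generators $g_j$. Their sum $g$ lies in the interior of $C$. Choose
$u=u_C\in\Z^d$ with
$$u-D\beta^2g\ \in\ C\ .$$
For $d\geq2$ we choose $u$ to be primitive. To do so, let $g'$ be the
primitive vector on the ray of $g$, extend it to a basis $g',g'',\dots$ of
$\Z^d$, and take $u:=tg'+g''$ with $t$ a large integer. All these data
depend only on $d$ and $\Delta$.

\vskip.3cm
\noindent\emph{Claim:} Let $y\in C\cap D\Z^d$, and let $z\in\Z_+^p$ satisfy
$Vz=y+tu$ for some $t\in\Z_+$. Then there is $z'\in\Z_+^p$ with $z'\leq z$
and $Vz'=y$.

\vskip.2cm
\noindent\emph{Proof of Claim:}
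We may assume $t\geq1$. Write $y=D\sum_j\lambda_jg_j$ with
$\lambda_j\in\Z_+$. By the choice of $u$,
\begin{equation}\label{slack}
Vz-D\sum_j(\lambda_j+\beta^2)g_j\ \in\ C\ ,
\end{equation}
and in particular $Vz\in{\rm int}(C)$. The point $z$ of the polyhedron
$\{\zeta\geq0:V\zeta=Vz\}$ is a convex combination of its vertices plus a
nonnegative vector. So there are distinct bases $B_0,\dots,B_r$ with
$B_i^{-1}Vz\geq0$, and numbers $\mu_0\geq\dots\geq\mu_r>0$ with sum $1$,
such that
$$z\ \geq\ \sum_{i=0}^r\mu_iB_i^{-1}Vz\ .$$
Note that $r<\beta$ and $\mu_0\geq1/\beta$. Put
$\nu_{ij}:=\lfloor\mu_i\lambda_j\rfloor$ for $i\geq1$, and
$\nu_{0j}:=\lambda_j-\sum_{i\geq1}\nu_{ij}$. Then
$0\leq\nu_{0j}\leq\mu_0\lambda_j+\beta$, and therefore
$0\leq\nu_{ij}\leq\mu_i(\lambda_j+\beta^2)$ for all $i,j$. The vectors
$y^i:=D\sum_j\nu_{ij}g_j$ lie in $C\cap D\Z^d$ and sum to $y$, and
(\ref{slack}) gives $\mu_iVz-y^i\in C$. By (\ref{sign}),
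$$0\ \leq\ B_i^{-1}y^i\ \leq\ \mu_iB_i^{-1}Vz\ ,$$
and $B_i^{-1}y^i$ is integer by Cramer's rule. So $z':=\sum_iB_i^{-1}y^i$
is as claimed.

\vskip.3cm
We now describe the algorithm. For every cell $C$, every
$R\subseteq\{1,\dots,n\}$ with $|R|\leq pD$, and every
$y\in\{-n\Delta,\dots,n\Delta\}^d$, it puts $u:=u_C$ and
$K:=1+\|u^TW\|_1$ and queries
$$\max\left\{(u^TW+K{\bf 1}_R)x\ :\ x\in S\,,\ Wx-y\in\Z u\right\}\ .$$
If $d=1$, the side constraint is a congruence modulo $|u|$. If $d\geq2$,
then $u$ is primitive, so $\Z u$ is the integer kernel of a fixed integer
$(d-1)\times d$ matrix $E$, and the side constraint is $EWx=Ey$. In both
cases the width is $O(n^{d-1})$. For each answer $x$, and each of the at
most $(n+1)^p$ types $z\leq\tau(x)$, the algorithm lists one vector
$x'\leq x$ of type $z$. This takes polynomial time, and all listed vectors
lie in $S$.

It remains to show that every $y=Wx^0$ with $x^0\in S$ is the image of a
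listed vector. Choose $R\subseteq\supp(x^0)$ so that the entries of
$\tau({\bf 1}_R)$ are the remainders of those of $\tau(x^0)$ modulo $D$.
Then $|R|\leq pD$, and $y':=y-W{\bf 1}_R$ lies in $C\cap D\Z^d$ for some
cell $C$. The point $x^0$ is feasible for the query of $C,R,y$. So the
answer $x$ satisfies $x\geq{\bf 1}_R$, by the choice of $K$, and
$u^TWx\geq u^Ty$. Thus $Wx=y+tu$ with $t\in\Z_+$. The Claim, applied to
$y'$ and $\tau(x-{\bf 1}_R)$, gives $z'\in\Z_+^p$ with
$$z'+\tau({\bf 1}_R)\ \leq\ \tau(x)\qquad\mbox{and}\qquad
V\left(z'+\tau({\bf 1}_R)\right)\ =\ y\ .$$
A vector of this type was listed. So the list maps onto $WS$, and a listed
vector with the smallest objective value is optimal.
\end{proof}

\section{Width $o(n^{d-1})$ does not suffice to avoid the worst values}

\begin{theorem}\label{lower}
For every $d\geq2$ and $0<\delta<1$ there is $\epsilon>0$ such that
$2^{\Omega(n)}$ queries are needed to find a $(1-\delta)|WS|$-best solution
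of (\ref{problem}) over independence systems presented by an oracle of
width $\epsilon n^{d-1}$.

\vskip.2cm\noindent
More precisely, let $n$ be sufficiently large. Let the columns of $W$ be
the unit vectors of $\Z^d$, each occurring at least $\lfloor n/d\rfloor$
times, and let
\begin{equation}\label{function}
f(y)\ :=\ -(n+1)^d\prod_{i=1}^dy_i\ -\ \sum_{i=1}^d(n+1)^{i-1}y_i\ .
\end{equation}
Then for every randomized algorithm making at most $2^{\epsilon n}$ queries
of width at most $\epsilon n^{d-1}$, there is an independence system $S$
with $|WS|\geq\epsilon n^d$ on which it outputs a $(1-\delta)|WS|$-best
solution with probability at most $2^{-\epsilon n}$.
\end{theorem}

The proof has three steps. First, every large subset of a sparse random set
admits many small exchanges that preserve a given side constraint. Second,
these can be combined into one large exchange that does not decrease the
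linear objective of the query. Third, repeating this moves any hidden set
into a fixed system with a small image.

\begin{proof}
We identify vectors in $\{0,1\}^n$ with subsets of $N:=\{1,\dots,n\}$, and
write $aX$, $cX$, $WX$ accordingly. Let $N_i$ index the columns of $W$
equal to the $i$-th unit vector, and put $X_i:=X\cap N_i$, so that
$WX=(|X_1|,\dots,|X_d|)$. Let
$$h:=d+1\,,\qquad \eta:={1\over8h}\,,\qquad
w:=\lfloor hn^{d/h}\rfloor+1\,.$$
Note that $(n+1)^w=2^{o(n)}$.

For the first two claims, which hold for all $d\geq1$, fix $c\in\Z^n$ and a
side constraint $ax=b$ of width $Q\leq n^d$. Given $Z\subseteq G\subseteq N$,
a {\em switch} of $Z$ in $G$ is a pair $(A,B)$ with
$$A\subseteq Z\,,\quad B\subseteq G\setminus Z\,,\quad
1\leq|A|=|B|\leq h\,,\quad aA=aB\,,\quad cA\leq cB\ .$$
Switches are {\em disjoint} if their sets $A\cup B$ are. We call $Z$
{\em rich} in $G$ if it has at least $\eta|Z|$ pairwise disjoint switches
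in $G$.

\vskip.3cm
\noindent\emph{Claim 1:} Let $0<\alpha\leq{1\over20}$, let $Y$ be a
uniformly random subset of size $\alpha|G|$ of a nonempty $G\subseteq N$,
and let $k:=\alpha^2|G|$. With probability at least $1-(n+1)^w2^{1-k}$,
every $Z\subseteq Y$ with $|Z|\geq k$ is rich in $G$.

\vskip.2cm
\noindent\emph{Proof of Claim 1:}
A family of sets {\em shatters} $H$ if every subset of $H$ is the
intersection of $H$ with a member of the family. The Sauer--Shelah lemma
\cite{Sau,She} states that a family of subsets of $N$ that shatters no
$w$-set has at most $\sum_{j<w}{n\choose j}\leq(n+1)^w$ members.

For $U\subseteq G$, let ${\cal F}_U$ be the family of subsets of
$G\setminus U$ having no switch in $G\setminus U$. Any $w$-set
$H\subseteq G\setminus U$ has ${w\choose h}\geq(w/h)^h>n^d\geq Q$ subsets
of size $h$, so two of them have the same $a$-sum. Delete their common
elements and name the remaining sets $A,B$ so that $cA\leq cB$. No member
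of ${\cal F}_U$ meets $H$ exactly in $A$, since $(A,B)$ would be a switch
of it. Hence $|{\cal F}_U|\leq(n+1)^w$.

Suppose $Z\subseteq G$ has size $z\geq k$ and is not rich. Let $U$ be the
union of a maximal collection of disjoint switches of $Z$. Then
$|U|\leq2h\eta z=z/4$ and $Z\setminus U\in{\cal F}_U$. The number of
possible pairs $(U,Z\cap U)$ is at most
$$\sum_{j\leq z/4}2^j{|G|\choose j}\ \leq\
\left({8e|G|\over z}\right)^{z/4}\ \leq\
\left({8e\over\alpha^2}\right)^{z/4}\ .$$
A given $z$-set lies in $Y$ with probability at most $\alpha^z$. So $Y$
contains a $z$-set that is not rich with probability at most
$(n+1)^w(8e\alpha^2)^{z/4}\leq(n+1)^w2^{-z}$. Summing over $z\geq k$ proves
the claim.

\vskip.3cm
\noindent\emph{Claim 2:} Let $Z\subseteq G\subseteq N$, with each $Z_i$
rich in $G_i$ and of size $z_i\geq k>0$. Put $l:=\lfloor\eta k/2\rfloor$,
and let $\omega\in\Z_+^d$ satisfy
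\begin{equation}\label{pigeon}
(l+1)^d\ >\ Q\Big(1+l\sum_i\omega_i\Big)\ .
\end{equation}
Then there is $X\subseteq G$ such that, with $v_i:=|X_i|-z_i$,
$$aX=aZ\,,\qquad cX\geq cZ\,,\qquad \sum_i\omega_iv_i=0\,,\qquad
{\eta\over2}\ \leq\ \max_i{|v_i|\over z_i}\ \leq\ {1\over2}\ .$$

\noindent\emph{Proof of Claim 2:}
By (\ref{pigeon}) we have $l\geq1$, so $\eta z_i\geq2$ and
$\lceil\eta z_i\rceil\leq z_i/2$. Fix $\lceil\eta z_i\rceil$ disjoint
switches of $Z_i$ in $G_i$, and call them the switches of {\em class} $i$.
In each switch $(A,B)$ pick a {\em pivot} $u\in B$. The {\em plus move} of
the switch adds $u$ to $Z$, and its {\em minus move} replaces $A$ by
$B\setminus\{u\}$. These moves change $|Z_i|$ by $+1$ and $-1$, and $aZ$ by
$+a_u$ and $-a_u$, respectively. Their two changes to $cZ$ add up to
$cB-cA\geq0$.

We give signs to switches in rounds, as long as every class has at least
$l$ unsigned switches. In a round, list $l$ unsigned switches of each
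class. For $t\in\{0,\dots,l\}^d$, let $P_t$ be the set consisting of the
pivots of the first $t_i$ switches of list $i$, for all $i$. The pair
$(aP_t,\sum_i\omega_it_i)$ takes at most $Q(1+l\sum_i\omega_i)$ values, so
by (\ref{pigeon}) it takes the same value at some $t\neq t'$. Give the sign
plus to the switches with pivot in $P_t\setminus P_{t'}$, and minus to
those with pivot in $P_{t'}\setminus P_t$. The corresponding moves, made
together, preserve both $aZ$ and $\sum_i\omega_i|Z_i|$, and this stays true
if all signs of the round are reversed. At least one switch is signed in
the round, and all switches of one class signed in it have the same sign.

When the process ends, some class $i$ has fewer than $l$ unsigned switches,
and so at least $\eta z_i-l\geq\eta z_i/2$ signed ones. Reverse rounds as
needed to make all of these plus. Let $X^+$ arise from $Z$ by making the
moves given by all the signs, and $X^-$ by making the opposite moves. Both
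sets satisfy the first, third and fourth conditions of the claim. Since
$cX^++cX^-\geq2cZ$, one of them satisfies the second as well.

\vskip.3cm
We turn to the construction. Put $\theta:=\exp(-\eta^2/32)<1$, and choose a
positive integer $T$ with
\begin{equation}\label{rounds}
\theta^T\left(1+T\ln(2^d/\theta)\right)^{d-1}\ \leq\ \delta/2\ .
\end{equation}
Choose an integer $J\geq\max\{20,(2/\theta)^T\}$, and define $L_0:=1$ and
$L_{j+1}:=JL_j^2$. These constants depend only on $d$ and $\delta$. Let
$$m:=\left\lfloor{n\over dL_T}\right\rfloor\,,\qquad k:={m\over J}\,,$$
so that $m$ and $k$ are of order $n$. Define
$$\cS^*\ :=\ \Big\{X\subseteq N\ :\ \max_i|X_i|\leq2^Tm\,,\ \
\prod_i|X_i|\leq\theta^Tm^d\Big\}\ .$$
Fix $Y^T\subseteq N$ with $|Y_i^T|=L_Tm$ for all $i$. For $j=T-1,\dots,0$
and each $i$, draw a uniformly random subset $Y_i^j\subseteq Y_i^{j+1}$ of
size $L_jm$. Put $Y^j:=\bigcup_iY_i^j$, $Y:=Y^0$, and
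$$\cS_Y\ :=\ \cS^*\ \cup\ \{Z\ :\ Z\subseteq Y\}\ .$$
Both $\cS^*$ and $\cS_Y$ are independence systems. Since $|Y_i|=m$, every
$Z\in\cS_Y\setminus\cS^*$ satisfies
\begin{equation}\label{hidden}
\prod_i|Z_i|>\theta^Tm^d\qquad\mbox{and}\qquad
\theta^Tm<|Z_i|\leq m\ \ \mbox{for all}\ i\ .
\end{equation}

We compare the two images. Clearly $|W\cS_Y|\geq(m+1)^d$, which is at least
$\epsilon n^d$ for small $\epsilon$. At most $d(2^Tm+1)^{d-1}$ points of
$W\cS^*$ have a zero coordinate. For each other point $y$, the unit cube
$\prod_i[y_i-1,y_i]$ lies in
$\{\xi\in[0,2^Tm]^d:\prod_i\xi_i\leq\theta^Tm^d\}$. The volume of this
region is
$$\theta^Tm^d\sum_{j<d}{\left(T\ln(2^d/\theta)\right)^j\over j!}
\ \leq\ {\delta\over2}\,m^d$$
by (\ref{rounds}). So $|W\cS^*|<\delta|W\cS_Y|$ for large $n$. On
$\{0,\dots,n\}^d$, the function (\ref{function}) is injective, and a larger
product $\prod_iy_i$ gives a smaller value. By (\ref{hidden}), each of the
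more than $(1-\delta)|W\cS_Y|$ points of $W\cS_Y\setminus W\cS^*$ is
therefore better than every point of $W\cS^*$. Hence
\begin{equation}\label{bad}
\mbox{no member of $\cS^*$ is a $(1-\delta)|W\cS_Y|$-best solution over
$\cS_Y$.}
\end{equation}

\noindent\emph{Claim 3:} Let $\epsilon$ be small enough and $n$ large
enough, in terms of $d$ and $\delta$. Fix $c\in\Z^n$ and a side constraint
$ax=b$ of width $Q\leq\epsilon n^{d-1}$. With probability at least
$1-2^{-k/2}$, for every $Z\in\cS_Y$ there is $X\in\cS^*$ with $aX=aZ$ and
$cX\geq cZ$.

\vskip.2cm
\noindent\emph{Proof of Claim 3:}
For each $i$ and each $j<T$, condition on $G:=Y_i^{j+1}$ and apply Claim 1
to $Y_i^j$. Here $\alpha=1/(JL_j)\leq{1\over20}$ and $\alpha^2|G|=k$. So,
except with probability $dT(n+1)^w2^{1-k}\leq2^{-k/2}$, for all $i$ and
$j<T$, every subset of $Y_i^j$ of size at least $k$ is rich in $Y_i^{j+1}$.
Assume that this holds, and let $Z^0\in\cS_Y\setminus\cS^*$. We construct
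sets $Z^{j+1}\subseteq Y^{j+1}$ for $j=0,\dots,T-1$ with
\begin{equation}\label{step}
aZ^{j+1}=aZ^j\,,\quad cZ^{j+1}\geq cZ^j\,,\quad
{1\over2}\leq{|Z_i^{j+1}|\over|Z_i^j|}\leq2\,,\quad
\prod_i{|Z_i^{j+1}|\over|Z_i^j|}\leq\theta\ .
\end{equation}
Then $Z^T\in\cS^*$, because $|Z_i^0|\leq m$ for all $i$, and the claim
follows.

Suppose $Z^0,\dots,Z^j$ have been constructed, and put $z_i:=|Z_i^j|$. By
(\ref{hidden}) and (\ref{step}) we have $z_i\geq(\theta/2)^Tm\geq k$, so
$Z_i^j$ is rich in $Y_i^{j+1}$. Put $\Lambda:=32n/\eta^2$ and
$\omega_i:=\lceil\Lambda/z_i\rceil$. As $k$ is of order $n$, we have
$\sum_i\omega_i\leq\kappa$ for a constant $\kappa\geq1$ depending only on
$d$ and $\delta$. For small $\epsilon$ we get
$Q\kappa\leq(\eta k/2)^{d-1}<(l+1)^{d-1}$, which implies (\ref{pigeon}).
Let $Z^{j+1}$ be the set given by Claim 2 with $G:=Y^{j+1}$. It satisfies
the first three conditions in (\ref{step}). Moreover,
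$\sum_i\omega_iv_i=0$ gives
$$\sum_i{v_i\over z_i}\ =\
{1\over\Lambda}\sum_iv_i\Big({\Lambda\over z_i}-\omega_i\Big)
\ \leq\ {1\over\Lambda}\sum_i|v_i|\ \leq\ {n\over\Lambda}\ =\
{\eta^2\over32}\ .$$
Since $\ln(1+\xi)\leq\xi-\xi^2/4$ for $|\xi|\leq1/2$, and
$|v_i|/z_i\geq\eta/2$ for some $i$, we obtain
$$\sum_i\ln\Big(1+{v_i\over z_i}\Big)\ \leq\
{\eta^2\over32}-{\eta^2\over16}\ =\ \ln\theta\ .$$
This is the last condition in (\ref{step}), and the claim is proved.

\vskip.3cm
We can now finish the proof. Let all oracles break ties by replacing $c$
with $2^nc+(1,2,\dots,2^{n-1})$. This gives valid answers, and makes the
optimal solution of every feasible query unique. If the conclusion of
Claim 3 holds for the modified objective, then the oracles of $\cS^*$ and
$\cS_Y$ give the same answer.

Fix the random choices of the algorithm and run it on $\cS^*$. This
determines at most $2^{\epsilon n}$ queries and an output $X$, none of
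which depends on $Y$. By Claim 3, except with probability
$2^{\epsilon n-k/2}$, the run on $\cS_Y$ is identical and also outputs $X$.
By (\ref{bad}), this output succeeds only if $X\in\cS_Y\setminus\cS^*$. By
(\ref{hidden}), that requires $|X_1|\geq k$ and $X_1\subseteq Y_1$, which
has probability at most $L_T^{-k}\leq2^{-k}$. So the success probability,
over $Y$ and the random choices of the algorithm, is at most
$$2^{\epsilon n-k/2}+2^{-k}\ \leq\ 2^{-\epsilon n}$$
for small $\epsilon$ and large $n$. Some fixed $Y$ therefore gives the
required system.
\end{proof}

The proof also shows that, below the threshold, neither $\prod_iy_i$ nor
$\min_iy_i$ can be maximized over $WS$ within any constant factor by
$2^{o(n)}$ queries. Indeed, these functions equal $m^d$ and $m$ at $WY$,
and are at most $\delta m^d$ and $\delta^{1/d}m$ on $W\cS^*$.

Next we show that Theorem \ref{upper} fails for systems that are not closed
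downwards.

\begin{proposition}\label{general}
For every $d\geq1$ there is $\epsilon>0$ such that, with $W$ as above and a
suitable $f$, finding an $\epsilon n^d$-best solution over arbitrary
systems $S\subseteq\{0,1\}^n$ takes $2^{\Omega(n)}$ queries to an oracle of
width $\epsilon n^d$.
\end{proposition}

\begin{proof}
Put $m:=\lfloor n/(20d)\rfloor$. Fix $G_i\subseteq N_i$ of size $20m$, and
let $Y_i$ be a uniformly random $m$-subset of $G_i$. Let $P$ be the set of
integer points in $[(1-\eta/8)m,\,m]^d$, so that $|P|=\Omega(n^d)$. Let $f$
take distinct negative values on $P$ and vanish elsewhere. Put
$\cS^*:=\{X:WX\notin P\}$ and $\cS_Y:=\cS^*\cup\{Z:Z\subseteq Y\}$. For
small $\epsilon$, no member of $\cS^*$ is $\epsilon n^d$-best over $\cS_Y$.

Fix a query. By Claim 1, except with probability $2^{-\Omega(n)}$, every
$Z\in\cS_Y\setminus\cS^*$ has each $Z_i$ rich in $G_i$. For small
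$\epsilon$, Claim 2 then applies with $k:=m/2$ and $\omega:=0$. It gives
$X$ with $aX=aZ$ and $cX\geq cZ$ such that some $|X_i|$ differs from
$|Z_i|$ by at least $\eta m/4$. So $X\in\cS^*$. The proof now ends as that
of Theorem \ref{lower}.
\end{proof}

\section{Lower dimensions, small moduli and small coefficients
do not suffice}

Fix $d\geq2$, $\Delta\geq1$ and $0<\delta<1$, and consider
(\ref{problem}) over independence systems, with
$W\in\{-\Delta,\dots,\Delta\}^{d\times n}$. Call an oracle {\em strong} if
it allows an optimal solution to be found in deterministic polynomial time.
Call it {\em weak} if $2^{\Omega(n)}$ queries are needed to find a
$(1-\delta)|WS|$-best solution with probability at least $1/2$.

\begin{corollary}\label{hierarchy}
Consider the oracle that performs linear optimization over $S$ and also,
given any $U\in\{-\Delta,\dots,\Delta\}^{(d-1)\times n}$, returns the image
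$US$ with a preimage of each of its points. This oracle, which solves every
such problem in dimension $d-1$, is weak in dimension $d$.
\end{corollary}

Such a matrix $U$ may have far more than $\epsilon n^{d-1}$ fibers, so the
proof needs both theorems.

\begin{proof}
By Theorem \ref{upper} in dimension $d-1$, a valid answer to any query can
be computed with polynomially many queries of width $O(n^{d-2})$. For large
$n$ this width is below $\epsilon n^{d-1}$, and Theorem \ref{lower}
applies.
\end{proof}

\begin{corollary}\label{sizes}
There are constants $\gamma>\epsilon>0$ such that the following hold.
\begin{enumerate}
\item The oracle that solves (\ref{query}) for one congruence with modulus
at most $q$ is strong if $q\geq\gamma n^{d-1}$ and weak if
$q\leq\epsilon n^{d-1}$.
\item For $1\leq s\leq d-1$, the oracle that solves (\ref{query}) for $s$
equations with coefficients in $\{-M,\dots,M\}$ is strong if
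$M\geq\gamma n^{(d-1)/s-1}$ and weak if $M\leq\epsilon n^{(d-1)/s-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The side constraints have width at most $q$ and $(nM+1)^s$ respectively, so
both weakness statements follow from Theorem \ref{lower}.

For the other direction, consider a side constraint $EWx=Ey$ used in the
proof of Theorem \ref{upper}, and put $v:=EWx-Ey\in\Z^{d-1}$. Each $v_i$ is
an affine function of $x$ whose linear part has bounded coefficients, and
there is an integer $L=O(n)$ with $|v_i|<L$ on the whole cube. We must
express the condition $v=0$ in the permitted form. For Part 1, it is
equivalent to
$$\sum_{i=1}^{d-1}L^{i-1}v_i\ \equiv\ 0\pmod{L^{d-1}}\ .$$

For Part 2, put $r:=d-1-s$. There is nothing to do if $r=0$. Otherwise we
use a classical system which shows that the exponent in Siegel's lemma is
sharp, see \cite[Chapter I]{Sch}. By Bertrand's postulate we can find
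distinct primes $p_{ij}$, for $1\leq i\leq r$ and $1\leq j\leq s$, with
$L^{1/s}\leq p_{ij}=O(L^{1/s})$. Put $P_j:=\prod_ip_{ij}$ and impose
$$P_jv_{r+j}+\sum_{i=1}^r{P_j\over p_{ij}}\,v_i\ =\ 0\,,
\qquad j=1,\dots,s\ .$$
Equation $j$ forces $p_{ij}$ to divide $v_i$ for all $i\leq r$. So each of
$v_1,\dots,v_r$ is divisible by $\prod_jp_{ij}\geq L$ and hence vanishes,
and then so does each $v_{r+j}$. These $s$ equations are thus equivalent to
$v=0$, and their coefficients in $x$ are $O(L^{r/s})=O(n^{(d-1)/s-1})$.
\end{proof}

\end{document}
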